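# Tight Model Uncertainty Bounds for Bayesian Networks with a Prescribed Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Birmpa, Feng, Katsoulakis and Rey-Bellet computed the worst-case bias of a quantity of interest over a Kullback–Leibler ball around a Bayesian network. Their worst-case model generally has edges that the network does not have. We treat the nonconvex problem in which alternative models must respect a prescribed directed acyclic graph. For any graph, any standard Borel state spaces and any bounded quantity of interest, we prove an exact variational formula, uniqueness of the worst case, and geometric convergence of an explicit iteration to it. These hold up to an explicit radius, which is optimal within a universal factor. At every radius we obtain a closed-form approximation with error linear in the radius. The constants do not depend on the number of vertices unless some parent configurations are rare. We also remove the conditional independence hypothesis from the sensitivity theorem of the same authors and extend it to simultaneous perturbations of all vertices, with a remainder of optimal order.

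## 1. Introduction

A Bayesian network consists of a directed acyclic graph (DAG) $G$ on the vertices $1,\dots,n$ and a probability law

$$P(dx)=\prod_{i=1}^nP_{i|\pi_i}(dx_i). \tag{1.1}$$

Here $\pi_i$ is the set of parents of $i$, and the conditional probability distribution (CPD) $P_{i|\pi_i}$ depends on $x_{\pi_i}$. We write $\mathcal M_G$ for the set of all laws of this form. The reliability of a baseline $P$ for a quantity of interest (QoI) $f$ is measured by the indices

$$I^\pm(f,P;\mathcal Q)=\underset{Q\in\mathcal Q}{\sup/\inf}\ \mathbb E_Q[f]-\mathbb E_P[f],$$

where $\mathcal Q$ is an ambiguity set of alternative models.

**A. Model uncertainty on a prescribed graph.** Let $R$ be the Kullback–Leibler (KL) divergence, $\mathcal D^\eta=\{Q:R(Q\|P)\le\eta\}$ and $\bar f=f-\mathbb E_P[f]$. The main theorem of Birmpa et al. [3, Theorem 2.1] states that

$$I^\pm(f,P;\mathcal D^\eta)=\pm\inf_{c>0}\Big[\frac1c\log\mathbb E_P[e^{\pm c\bar f}]+\frac\eta c\Big] \tag{1.2}$$

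and factorizes the optimizers over a graph that is in general larger than $G$.

Often the graph is known from physics or from the design of a system, and only the CPDs are in doubt. Then (1.2) is attained by a model that has already been ruled out, and it can overstate the bias by an arbitrarily large factor (Remark 2.3). Optimizers that keep the graph are found in [3] in two cases. The first is a Gaussian network with a linear QoI. The second is a perturbation of one CPD, under a conditional independence hypothesis. The obstacle in general is that $\mathcal M_G$ is not convex.

**B. Mathematical results.** Theorem 2.1 extends both parts of [3, Theorem 2.1], the exact formula and the description of the optimizers, to $\mathcal D^\eta\cap\mathcal M_G$ for an arbitrary DAG. The proof has two ingredients. A martingale computation shows that the Lagrangian is strongly concave in the CPDs on a certain convex set. One backward pass through the graph then moves any competitive model into that set without lowering the Lagrangian.

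Theorem 3.1 concerns a separate KL budget at each vertex. It gives the exact index for one vertex with fixed parents on any graph, including the case in which [3, Theorem 3.3(c)] gives only a bound. It also shows that the index for all vertices together is the sum of the single-vertex indices, up to a remainder that does not involve the graph.

**C. Sharpness.** The exact part of Theorem 2.1 assumes a bounded QoI and an upper bound on $\eta$. Neither assumption can be dropped, and the bound on $\eta$ has the right order. At general radii, no polynomial-time algorithm improves the order in $\eta$ of our error term unless P = NP.

**D. Related work.** The duality behind (1.2) comes from [6, 10]. The closest result for a nonconvex set is due to Lam [12], who treats i.i.d. inputs. For sufficiently small $\eta$ he characterizes the worst case by a fixed point equation and derives an asymptotic expansion. We borrow his plan of combining Lagrangian relaxation with a monotone iteration. Ghosh and Lam [9] give algorithms with local guarantees for several independent inputs. Thams, Oberst and Sontag [16] study parametric shifts of several CPDs. They express the first two derivatives of the mean as covariances and optimize a quadratic surrogate. Our results are global and nonparametric, allow any dependence graph, and have an explicit range of validity.

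The update (2.4) below is the coordinate update of structured variational inference [17]. Convergence criteria for product families are given in [2], and star graphs with log-concave targets are treated in [15]. The projection (2.2) is familiar from semiparametric estimation in DAG models [14], and the parameter $\alpha$ below from robust learning [5]. The conditioning step in Theorem 3.1(a) is the one used for single policy updating in [13]. The ambiguity sets of Section 3 are credal networks, for which exact inference is hard in general [7].

**E. Organization.** Section 2 treats model uncertainty and Section 3 treats model sensitivity. Section 4 contains the examples, and Section 5 concludes. Standard inequalities and the proofs of auxiliary results are in the Appendices.

## 2. Model Uncertainty Indices on a prescribed graph

Fix a DAG $G$ and a baseline $P\in\mathcal M_G$. The graph need not be minimal for $P$, so any dependence that alternative models should be allowed to have can be added as an edge. Define

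$$\mathcal D_G^\eta=\mathcal D^\eta\cap\mathcal M_G,\qquad J_c(Q)=c\,\mathbb E_Q[\bar f]-R(Q\|P),\qquad \Lambda_G(c)=\sup_{Q\in\mathcal M_G}J_c(Q). \tag{2.1}$$

**Notation.** The vertices are topologically ordered, each $X_i$ takes values in a standard Borel space, and $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Pointwise inequalities and supremum norms are understood $P$-almost surely. Put

$$g_i=\mathbb E_P[f\mid X_i,X_{\pi_i}]-\mathbb E_P[f\mid X_{\pi_i}],\qquad \sigma_G^2=\sum_{i=1}^n\mathbb E_P[g_i^2]. \tag{2.2}$$

The $g_i$ are martingale differences and $\mathbb E_P[\bar fg_i]=\mathbb E_P[g_i^2]$. Bessel's inequality gives $\sigma_G^2\le\operatorname{Var}_Pf$.

If every $X_{\pi_i}$ takes finitely many values, let $\alpha$ be the smallest nonzero probability $P(X_{\pi_i}=a)$ over all $i$ and $a$. A vertex without parents contributes the value $1$. Otherwise let $\alpha=0$. Set

$$\kappa=\min\{n,\alpha^{-1/2}\}.$$

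For $Q\in\mathcal M_G$ let $R_j=R(Q_{j|\pi_j}\|P_{j|\pi_j})$, which is a function of $X_{\pi_j}$, and let

$$u_i=\mathbb E_Q\Big[cf-\sum_{j>i}R_j\ \Big|\ X_i,X_{\pi_i}\Big]. \tag{2.3}$$

To *update* vertex $i$ is to replace its CPD by

$$\tilde Q_{i|\pi_i}(dx_i)=\frac{e^{u_i}}{\mathbb E_{P_{i|\pi_i}}[e^{u_i}]}\,P_{i|\pi_i}(dx_i). \tag{2.4}$$

Let $T_cQ\in\mathcal M_G$ be the network obtained by updating all vertices simultaneously.

**Theorem 2.1.** *Let $P\in\mathcal M_G$, and let the measurable QoI $f$ take values in an interval of length $B>0$. Put*

$$c_0=\frac1{50\kappa B},\qquad \eta_0=\Big(\frac{\sigma_G}{100\kappa B}\Big)^2.$$

*(a)* **Tightness.** *For $0<\eta\le\eta_0$ there are unique optimizers $Q^\pm\in\mathcal D_G^\eta$, and*

$$I^\pm(f,P;\mathcal D_G^\eta)=\pm\inf_{c>0}\Big[\frac1c\Lambda_G(\pm c)+\frac\eta c\Big]=\mathbb E_{Q^\pm}[f]-\mathbb E_P[f]. \tag{2.5}$$

*(b)* **Structure and computation of $Q^\pm$.** *For $0<|c|\le c_0$, the functional $J_c$ has a unique maximizer $Q_c$ in $\mathcal M_G$. It satisfies $T_cQ_c=Q_c$, and*

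$$R(T_c^kP\,\|\,Q_c)\le3\cdot4^{-k}R(Q_c\|P),\qquad k\ge0. \tag{2.6}$$

*In (a), $Q^\pm=Q_{\pm c_\pm}$, where $c_\pm\in(0,c_0]$ solves $R(Q_{\pm c_\pm}\|P)=\eta$.*

*(c)* **All radii.** *For every $\eta\ge0$,*

$$\Big|I^\pm(f,P;\mathcal D_G^\eta)\mp\sigma_G\sqrt{2\eta}\Big|\le50\kappa B\eta. \tag{2.7}$$

*Remark 2.2.* If a finite network has at most $d$ parents per vertex and all CPD entries are at least $p_0$, then $\kappa\le p_0^{-d/2}$. The constants are then independent of $n$ and of the treewidth, although $f$ may depend on every vertex. For a graph without edges, $\kappa=1$ on arbitrary state spaces.

*Remark 2.3.* On the complete DAG, $\Lambda_G(c)=\log\mathbb E_P[e^{c\bar f}]$, $\sigma_G^2=\operatorname{Var}_Pf$ and $dQ_c\propto e^{cf}dP$. So (2.5) becomes (1.2), with the optimizers of [3]. On any other graph the index is at most (1.2) in absolute value. By (2.7), their ratio tends to $\sigma_G/\sqrt{\operatorname{Var}_Pf}$ as $\eta\to0$. For the probability that $n$ independent fair bits all equal one, this limit is $\sqrt{n/(2^n-1)}$.

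### 2.1. Concavity and localization

After scaling and translating $f$, we may assume that $0\le f\le1$ and $B=1$. Fix $0<|c|\le c_0$ and put $\delta=\kappa|c|\le1/50$. We distinguish two cases:

- Case I: $\kappa=n$. Put $b=|c|$.
- Case II: $\kappa=\alpha^{-1/2}<n$. Put $b=\delta$.

In both cases $|c|\le b\le\delta$.

By the chain rule (A.1), a law $Q\in\mathcal M_G$ with $R(Q\|P)<\infty$ is described by the densities $r_i(x_i,x_{\pi_i})=dQ_{i|\pi_i}/dP_{i|\pi_i}$. On $Q$-null sets of parent values we may take $r_i=1$. We identify $Q$ with $r=(r_i)$, so that $P$ corresponds to $r=1$. Write

$$L_i=\prod_{j\le i}r_j,\qquad L=L_n,\qquad w_i=\mathbb E_P[L\mid X_{\pi_i}],\qquad \chi_i=\mathbb E_P[(r_i-1)^2\mid X_{\pi_i}].$$

The $Q$-law of $(X_i,X_{\pi_i})$ has density $w_ir_i$ with respect to its $P$-law, and $0\le R_i\le\chi_i$.

Neither $w_i$ nor $u_i$ involves $r_i$. To define $u_i$ everywhere, we compute (2.3) with $r_i$ replaced by $1$, and set $u_i=0$ where $w_i=0$. We write $\tilde r_i$ for the density in (2.4).

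Let $\mathcal H$ be the Hilbert space of tuples $v=(v_i(X_i,X_{\pi_i}))_i$ with $\mathbb E_P[v_i\mid X_{\pi_i}]=0$ and norm $\|v\|^2=\sum_i\mathbb E_P[v_i^2]$. The orthogonal projection onto $\mathcal H$ is $h_i^\circ=h_i-\mathbb E_P[h_i\mid X_{\pi_i}]$. Consider the closed bounded convex set

$$K_c=\{r\in1+\mathcal H:\ \|r-1\|\le2|c|,\ \ |r_i-1|\le2b\text{ for all }i\}.$$

**Lemma 2.4 (Concavity).** *For $r\in K_c$,*

$$\sum_j\|\chi_j\|_\infty\le4b\delta,\qquad |w_i-1|\le3\delta,\qquad R(Q\|P)\ge0.45\,\|r-1\|^2. \tag{2.8}$$

*The derivative of $J_c$ at $r$ along a bounded $v\in\mathcal H$ is $\langle\nabla J_c(r),v\rangle$, where*

$$\nabla J_c(r)_i=w_i(u_i-\log r_i)^\circ=w_i(\log\tilde r_i-\log r_i)^\circ. \tag{2.9}$$

*With $\theta=11\delta$, all $r,r'\in K_c$ satisfy*

$$\|\nabla J_c(r)-\nabla J_c(r')+(r-r')\|\le\theta\|r-r'\|. \tag{2.10}$$

**Lemma 2.5 (Localization).** *Let $Q\in\mathcal M_G$ with $R(Q\|P)<\infty$.*

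*(a) Suppose that $R_j$ is bounded for $j>i$, and let $\tilde Q$ be obtained by updating vertex $i$. Then $J_c(\tilde Q)-J_c(Q)=R(Q\|\tilde Q)$. This holds for every real $c$.*

*(b) If $\sum_{j>i}\|R_j\|_\infty\le4b\delta$, then $|\tilde r_i-1|\le2b$.*

*(c) If $J_c(Q)\ge0$, then updating the vertices one at a time in the order $n,n-1,\dots,1$ produces an element of $K_c$. Part (a) applies at each step.*

Both lemmas are proved in Appendix B.

### 2.2. Proof of Theorem 2.1

**Step 1: The maximizer of $J_c$.** Integrating (2.10) along a segment gives, for $r,r'\in K_c$,

$$\Big|J_c(r)-J_c(r')-\langle\nabla J_c(r'),r-r'\rangle+\tfrac12\|r-r'\|^2\Big|\le\tfrac\theta2\|r-r'\|^2. \tag{2.11}$$

Since $\theta\le0.22$, the functional $J_c$ is strongly concave on $K_c$. It is continuous there by bounded convergence. Hence it has a unique maximizer $r^c$ in $K_c$, whose law we call $Q_c$.

We have $J_c(Q_c)\ge J_c(P)=0$. By Lemma 2.5, every $Q\in\mathcal M_G$ with $J_c(Q)\ge0$ can be moved into $K_c$, and this strictly increases $J_c$ unless the law is unchanged. Thus $Q_c$ is the unique maximizer in all of $\mathcal M_G$. By Lemma 2.5(a), no update changes it. Therefore $T_cQ_c=Q_c$ and $\nabla J_c(r^c)=0$.

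At the baseline, $\nabla J_c(1)=cg$, where $\|g\|=\sigma_G\le1/2$ and $|g_i|\le1$. So (2.10) gives

$$\frac{|c|\sigma_G}{1+\theta}\le\|r^c-1\|\le\frac{|c|\sigma_G}{1-\theta}\le|c|. \tag{2.12}$$

Now use (2.11) with $r'=1$. For a lower bound take $r=1+cg/(1+\theta)\in K_c$, and for an upper bound maximize the resulting quadratic. This yields

$$\frac{c^2\sigma_G^2}{2(1+11\kappa|c|)}\le\Lambda_G(c)\le\frac{c^2\sigma_G^2}{2(1-11\kappa|c|)}. \tag{2.13}$$

**Step 2: Convergence of the iteration.** Let $r\in K_c$, $\tilde r=T_cr$ and $v=r-r^c$. By (2.8) and Lemma 2.5(b), $|\tilde r_i-1|\le2b$. With operations taken componentwise, (2.9) gives

$$(\log\tilde r-\log r^c)^\circ=w^{-1}(\nabla J_c(r)+v)+(1-w^{-1})v+(\log r-\log r^c-v)^\circ.$$

By (2.10), (2.8) and the mean value theorem, the norm of the right side is at most

$$\Big(\frac{11\delta}{1-3\delta}+\frac{3\delta}{1-3\delta}+\frac{2\delta}{1-2\delta}\Big)\|v\|\le0.35\|v\|.$$

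For $0<s,t\le1+2\delta$ we have $(s-t)^2\le(1+2\delta)(s-t)(\log s-\log t)$. Taking the inner product with $\tilde r-r^c\in\mathcal H$ therefore gives $\|\tilde r-r^c\|\le\frac12\|v\|$.

By induction and (2.12), the iterates $r^{(k)}$ started at $1$ stay in $K_c$ and satisfy $\|r^{(k)}-r^c\|\le2^{-k}\|1-r^c\|$. By the chain rule and (A.3),

$$R(T_c^kP\|Q_c)\le\sum_i\mathbb E_P\Big[w_i^{(k)}\frac{(r_i^{(k)}-r_i^c)^2}{r_i^c}\Big]\le1.11\cdot4^{-k}\|1-r^c\|^2.$$

The last inequality in (2.8) now gives (2.6).

**Step 3: Tightness.** It suffices to treat the upper index, since the lower one follows by replacing $f$ with $1-f$.

Let $0<c<c'\le c_0$. Then $K_c\subset K_{c'}$ and $|J_c-J_{c'}|\le c'-c$. By (2.11) and the optimality of $r^c$,

$$0.39\,\|r^c-r^{c'}\|^2\le J_{c'}(r^{c'})-J_{c'}(r^c)\le2(c'-c).$$

Hence $c\mapsto R(Q_c\|P)$ is continuous. It tends to $0$ as $c\to0$, by (2.12). At $c_0$ it is at least $0.45\,c_0^2\sigma_G^2/1.22^2\ge\eta_0$, by (2.8) and (2.12). So for $0<\eta\le\eta_0$ there is $c_+\in(0,c_0]$ with $R(Q_{c_+}\|P)=\eta$.

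For every $Q\in\mathcal D_G^\eta$ and $c>0$,

$$\mathbb E_Q[\bar f]=\frac{J_c(Q)+R(Q\|P)}c\le\frac{\Lambda_G(c)+\eta}c. \tag{2.14}$$

At $c=c_+$, equality holds exactly when $Q=Q_{c_+}$. This completes (a) and (b).

**Step 4: All radii.** Write $I(\eta)=I^+(f,P;\mathcal D_G^\eta)$ and let $\eta>0$. Choosing $1/c=\sigma_G/\sqrt{2\eta}+50\kappa$ in (2.13) and (2.14) gives $I(\eta)\le\sigma_G\sqrt{2\eta}+50\kappa\eta$.

The lower bound is trivial if $\sigma_G=0$, so assume $\sigma_G>0$. For $\eta\le\eta_0$, put $t=1/c_++11\kappa$. Step 3 and (2.13) give

$$I(\eta)\ge\frac{\sigma_G^2}{2t}+\eta t-11\kappa\eta\ge\sigma_G\sqrt{2\eta}-11\kappa\eta.$$

For $\eta>\eta_0$, the same bound at $\eta_0$ gives

$$I(\eta)\ge I(\eta_0)\ge\frac{\sigma_G^2}{100\kappa}=\max_{s\ge0}\big(\sigma_G\sqrt{2s}-50\kappa s\big).$$

This proves (c). ∎

## 3. Model Sensitivity Indices on a prescribed graph

We now give each vertex its own budget $\eta_i\ge0$ and define

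$$\mathcal S=\{Q\in\mathcal M_G:\ R(Q_{i|\pi_i}\|P_{i|\pi_i})\le\eta_i\text{ for all }i\text{ and all }x_{\pi_i}\}.$$

Let $I_l^\pm$ be the indices obtained when all budgets except $\eta_l$ are set to zero. These are the fixed-parent indices of [3, Theorem 3.3].

**Notation.** In this section $\eta=\sum_i\eta_i$ and $\Delta=\big(\sum_{i\ne j}\eta_i\eta_j\big)^{1/2}$. Thus $\Delta\le\eta$, and $\mathcal S\subset\mathcal D_G^\eta$ by the chain rule.

**Theorem 3.1.** *Let $P\in\mathcal M_G$, and let $f$ have a finite moment generating function near the origin. The budgets are arbitrary.*

*(a)* **One vertex.** *For every $l$,*

$$I_l^\pm=\pm\mathbb E_P\Big[\inf_{c>0}\Big\{\frac1c\log\mathbb E_{P_{l|\pi_l}}[e^{\pm cg_l}]+\frac{\eta_l}c\Big\}\Big]. \tag{3.1}$$

*(b)* **All vertices.** *If $f$ takes values in an interval of length $B$, then*

$$\Big|I^\pm(f,P;\mathcal S)-\sum_lI_l^\pm\Big|\le4B\Delta. \tag{3.2}$$

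*Proof.* (a) If only the $l$-th CPD changes, then

$$\mathbb E_Q[\bar f]=\mathbb E_P[(r_l-1)f]=\mathbb E_P\big[\mathbb E_{Q_{l|\pi_l}}[g_l]\big].$$

By Jensen's and Hölder's inequalities, $g_l$ has a finite moment generating function near the origin. The same then holds conditionally on almost every parent value. The constraint acts separately on each parent value, and (A.2) evaluates each inner problem. For every $\varepsilon>0$, the Jankov–von Neumann selection theorem provides $\varepsilon$-optimal CPDs that depend measurably on $x_{\pi_l}$. This proves (3.1).

(b) Assume $0\le f\le1$ and fix $Q\in\mathcal S$. Let $Q^{(j)}$ be the baseline with its $j$-th CPD replaced by that of $Q$.

**Step 1: An identity for the remainder.** Put

$$d_j=\mathbb E_P[f\mid\mathcal F_j]-\mathbb E_P[f\mid\mathcal F_{j-1}],\qquad a_j=\mathbb E_P[r_jd_j\mid\mathcal F_{j-1}],\qquad \nu_j=\mathbb E_P[d_j^2\mid\mathcal F_{j-1}].$$

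Then $\mathbb E_Q[\bar f]=\sum_j\mathbb E_Q[a_j]$ and $\mathbb E_{Q^{(j)}}[\bar f]=\mathbb E_P[a_j]$. Hence

$$\mathbb E_Q[\bar f]-\sum_j\mathbb E_{Q^{(j)}}[\bar f]=\sum_j\mathbb E_P[(L-1)a_j]. \tag{3.3}$$

Conditionally on $\mathcal F_{j-1}$, Pinsker's inequality and (A.4) give

$$|a_j|\le\sqrt{\eta_j/2},\qquad |a_j|\le\sqrt{2\eta_j\nu_j}+\eta_j/3. \tag{3.4}$$

**Step 2: The quadratic variation.** Let $\nu=\sum_j\nu_j$. We use the energy argument of [8]. For each $i$,

$$\mathbb E_P\Big[\sum_{j\ge i}\nu_j\ \Big|\ \mathcal F_{i-1}\Big]=\operatorname{Var}_P(f\mid\mathcal F_{i-1})\le\tfrac14.$$

Since $\nu_i$ is $\mathcal F_{i-1}$-measurable, summing repeatedly over the largest index gives

$$\mathbb E_P[\nu^k]\le k!\sum_{j_1\le\dots\le j_k}\mathbb E_P[\nu_{j_1}\cdots\nu_{j_k}]\le k!\,4^{-k}.$$

So $\mathbb E_P[e^{2\nu}]\le2$, and (A.5) yields $\mathbb E_P[\sqrt{2\nu}\,|L-1|]\le2\sqrt\eta$.

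**Step 3: Conclusion.** Let $\eta_l$ be the largest budget and put $\eta'=\eta-\eta_l$. Then $\eta\eta'\le\eta^2-\sum_i\eta_i^2=\Delta^2$.

By (3.4) and Cauchy–Schwarz, $\sum_{j\ne l}|a_j|\le\sqrt{2\eta'\nu}+\eta'/3$. The terms $j\ne l$ in (3.3) therefore contribute at most $2\sqrt{\eta\eta'}+2\eta'/3$ in absolute value.

The remaining term equals $\mathbb E_P[(L_{l-1}-1)a_l]$. By Pinsker's inequality and (3.4), its absolute value is at most $\sqrt{2\eta'}\sqrt{\eta_l/2}\le\sqrt{\eta\eta'}$.

Thus (3.3) is bounded by $4\Delta$ in absolute value, uniformly in $Q$. The CPDs of $Q$ vary independently, so the supremum and infimum of $\sum_j\mathbb E_{Q^{(j)}}[\bar f]$ are $\sum_jI_j^\pm$. ∎

*Remark 3.2.* If $l$ is given all its ancestors as parents, the right side of (3.1) becomes the expression in [3, Theorem 3.2]. For the original parents it can be strictly smaller. For example, take independent fair signs on the graph $1\to2\to3$, with $f=X_1X_3$ and $l=3$. Then $I_3^+=0$, while that expression is positive for $\eta_3>0$.

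The ranking procedure of [3, Section 4] divides each $I_l^+$ by $\sum_jI_j^+$. By (3.2), this denominator is the worst-case bias under simultaneous perturbations, up to $4B\eta$, in a network of any size.

Both approximations extend to the unbounded QoIs of [3], at the cost of a logarithm. The proof is in Appendix C.

**Corollary 3.3.** *Suppose that $\mathbb E_P[e^{|\bar f|/s}]\le2$ for some $s>0$, and that $0<\eta\le1/e$. Then (2.7) holds with right side $108\kappa s\eta\log(1/\eta)$, and (3.2) holds with right side $19s\eta\log(1/\eta)$.*

## 4. Sharpness of the indices

**Proposition 4.1.** *There is a universal constant $C$ such that the following hold.*

*(a) There are finite networks, with $\kappa=\alpha^{-1/2}$ arbitrarily large, for which the first equality in (2.5) fails at some $\eta\le C\eta_0$. At another radius $\eta$, the left side of (2.7) is at least $\kappa B\eta/C$.*

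*(b) There are finite networks, with $\kappa=n$ arbitrarily large, for which the optimizer is not unique at some $\eta\le C\eta_0$.*

*(c) There is a network on four vertices, and a QoI with $\sigma_G>0$ and an everywhere finite moment generating function, for which no $\eta>0$ admits a unique optimizer.*

*(d) For each fixed rational $\eta\in(0,1/100]$, it is NP-hard to compute $I^+(f,P;\mathcal D_G^\eta)$ within $\eta/400$. This holds for $|f|\le1$ and networks on eight vertices, with $f$ and the CPDs given as tables.*

*(e) For every budget vector with $\sum_i\eta_i\le1$, there is an example with $B=2$ in which the left side of (3.2) is at least $\Delta/3$.*

*Proof.* (a) Let $\alpha\le10^{-4}$ and $N\ge10^5/\alpha$. The root $Z$ is Bernoulli$(\alpha)$. Its children $Y_1,\dots,Y_N$ equal $1$ if $Z=1$, and are Bernoulli$(1/N)$ if $Z=0$. Each $Y_j$ has one child $A_j$, a fair sign. Let $f=A_j$ if $Y_j$ is the only nonzero $Y$, and let $f=0$ if there is no such $j$.

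The smallest parent probability is $\alpha$, so $\kappa=\alpha^{-1/2}\ge100$. Only the vertices $A_j$ contribute to (2.2). With $p=(1-\alpha)N^{-1}(1-1/N)^{N-1}$,

$$\sigma_G^2=\frac{Np^2}{P(Y_1=1)}\in\Big[\frac1{10N\alpha},\frac1{N\alpha}\Big].$$

Set $Z=0$ surely, and give $A_j$ mean $\sqrt\alpha$ when $Y_j=1$. This costs at most $-\log(1-\alpha)+\alpha\le3\alpha$, and gives $f$ mean at least $\sqrt\alpha/3$. Hence $I^+\ge\kappa\eta/9$ at $\eta=3\alpha$. Since $\sigma_G\le10^{-2}$, the second claim follows.

The infimum in (2.5) is a nonnegative concave function of $\eta$, and it dominates $I^+$ by (2.14). It is therefore at least $\kappa\eta/9$ for all $\eta\le3\alpha$.

Now take $\eta=10^4/N$, so that $\eta\le\alpha/10$ and $\eta\le10^5\sigma_G^2/\kappa^2$. Let $Q\in\mathcal D_G^\eta$. By (A.3), $Q(Z=1)\ge\alpha/2$ and $Q(Z=0)\ge1/2$. Put $y_j=Q(Y_j=1\mid Z=0)$ and $m_j=\mathbb E_Q[A_j\mid Y_j=1]$. The chain rule, with the Pinsker and Hellinger bounds, gives

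$$\sum_jm_j^2\le4\eta/\alpha,\qquad \sum_j(\sqrt{y_j}-N^{-1/2})^2\le2\eta.$$

Using $y_j\le2/N+2(\sqrt{y_j}-N^{-1/2})^2$, we obtain

$$\mathbb E_Q[f]\le\sum_jy_j|m_j|\le4\sqrt{\eta/(N\alpha)}+4\eta\le0.08\,\kappa\eta<\kappa\eta/9.$$

So (2.5) fails at this radius.

(b) Let $N\ge53$. The root $Z$ has $P(Z=k)\propto\varepsilon^k$ on $\{1,\dots,N+1\}$. It has two children $U,U'$, which are fair bits. We abbreviate $A_{N+1}=\mathbf 1\{U=U'\}$. For $k=N,\dots,1$, in this order, add two vertices:

- $Y_k$ has all earlier vertices as parents. It is the indicator of $\{Z=k\}\cup\{Z>k,\ A_Z=0\}$.
- $A_k$ is a fair bit whose only parent is $Y_k$.

Let $f=A_Z$. For small $\varepsilon$ we have $\kappa=n=2N+3$. We also have $\sigma_G\ge1/3$, because $f=A_1$ with probability tending to one as $\varepsilon\to0$.

Let $c=53/N$, and let $Q$ maximize $J_c$; it exists by compactness. Every vertex after $Z$ has $R_j\le\log2$. By Lemma 2.5(a), $Q$ satisfies (2.4) at every vertex, so $|\log L|$ is bounded in terms of $N$ alone. For small $\varepsilon$ it follows that $Q(Z=k\mid Y_k=1)\ge1/2$ for all $k$.

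The bit $A_k$ affects $f$ and the later vertices only when $Z=k$. So under $Q$ it is fair when $Y_k=0$. Let $t_k$ be its log-odds when $Y_k=1$, and let $\rho_k$ be the corresponding KL divergence. Pinsker's inequality gives $\rho_k\ge\frac12\tanh^2(t_k/2)$.

On $\{Z=k\}$, changing $A_k$ from $0$ to $1$ raises $f$ by one and changes $Y_1,\dots,Y_{k-1}$ from $1$ to $0$. Put $h_k=c+\sum_{j<k}\rho_j$. Then (2.4) gives

$$t_k=Q(Z=k\mid Y_k=1)\,h_k\ge h_k/2.$$

As long as $h_k\le3$, this implies $h_{k+1}\ge h_k+h_k^2/50$, and hence $1/h_{k+1}\le1/h_k-1/53$. Since $1/h_1=N/53$, we must have $h_{N+1}>3$.

The CPDs of $U,U'$ at $Z=N+1$ maximize

$$h_{N+1}\,Q(U=U'\mid Z=N+1)-R_U-R_{U'}.$$

Fair bits give $h_{N+1}/2$, while $U=U'=1$ gives the larger value $h_{N+1}-2\log2$. So the two bits are not both fair. Flipping both preserves $P$, $f$ and $\mathcal M_G$, and so gives a second maximizer of $J_c$. By (2.14), both are optimal in $\mathcal D_G^\eta$ for $\eta=R(Q\|P)$. Finally, $J_c(Q)\ge0$ and Pinsker's inequality give $\eta\le c^2/2\le C\eta_0$.

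(c) Take as roots a fair sign $Y$ and $Z\sim\mathcal N(0,1)$. Let $U,U'$ be fair signs with parent $Z$, and let $f=Y+ZUU'$. A unique optimizer would be invariant under $(U,U')\mapsto(-U,-U')$. Its signs $U,U'$ would then be conditionally fair, and its value would be the mean $m$ of $Y$.

Consider instead the following model. Keep the baseline law of $Z$, and give $Y$ mean $(1-\varepsilon)m$. By convexity this costs at most $(1-\varepsilon)\eta$. Set $U=U'=1$ on $\{Z>z\}$, where $2\log2\cdot P(Z>z)=\varepsilon\eta$. This model lies in $\mathcal D_G^\eta$, and its value is at least $m-\varepsilon+z\varepsilon\eta/(2\log2)$. As $\varepsilon\to0$ we have $z\to\infty$, so the value eventually exceeds $m$. This is a contradiction.

(d) We use the bilinear encoding of Max-Cut from [1]. Take an undirected graph with $m$ edges whose maximum cut has $\mu m$ edges, so that $\mu\ge1/2$. Orient its edges arbitrarily and put $p=\eta/2$.

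The network has four roots, uniform on $\mathbb Z_M$, where $M=O(m)$ and $pM/(2m)$ is an integer. Their sum modulo $M$ determines two further vertices $H$ and $W$. With probability $p$, $H$ is a uniform edge and $W$ is a uniform endpoint of it. Otherwise both are blank. The last two vertices are fair signs $U$ and $U'$, with parents $H$ and $W$ respectively. Let $f=UU'$ if $W$ is the head of $H$, $f=-UU'$ if it is the tail, and $f=0$ in the blank case.

If the roots are unperturbed, then

$$\mathbb E_Q[f]=\frac p{2m}\sum_{e=(v',v)}y_e(z_v-z_{v'}),$$

where $y_e,z_v\in[-1,1]$ are the conditional means of $U$ and $U'$. The maximum is $p\mu$, and it is attained at cost at most $2p\log2\le\eta$.

If the roots are perturbed, the law of their sum differs from the uniform law by the convolution of the four individual differences. By Pinsker's inequality, this has $\ell^1$ norm at most $\prod_{i=1}^4\sqrt{2R_i}\le\eta^2/4$. Therefore $\mu\le I^+/p\le\mu+\eta/2$.

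An estimate of $I^+$ within $\eta/400$ would thus determine $\mu$ within $1/100$, and hence within a factor $51/49$. Approximating the value of Max-Cut within any factor below $17/16$ is NP-hard [11].

(e) Assume $\Delta>0$. Averaging over random partitions shows that the vertices can be split into sets $V_1,V_2$ whose total budgets satisfy $\beta_1\beta_2\ge\Delta^2/4$. Take independent standard Gaussians and

$$f=\prod_{k=1}^2\operatorname{sgn}\Big(\sum_{i\in V_k}\sqrt{\eta_i}X_i\Big).$$

Every $I_l^+$ vanishes. Shifting each $X_i$ by $\sqrt{2\eta_i}$ is admissible, and gives $f$ mean

$$\operatorname{erf}(\sqrt{\beta_1})\operatorname{erf}(\sqrt{\beta_2})\ge\operatorname{erf}(1)^2\Delta/2\ge\Delta/3.\qquad∎$$

## 5. Conclusions

Requiring alternative models to respect a graph makes the worst-case problem nonconvex. Below the radius $\eta_0$ it nevertheless has an exact dual formula and a unique solution, obtained by repeatedly tilting the CPDs. To leading order, the graph replaces $\operatorname{Var}_Pf$ by $\sigma_G^2$.

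The numerical constants have not been optimized. We do not know whether the factor $\kappa$ in (2.7) is optimal when $\kappa=n$, or whether the logarithms in Corollary 3.3 are necessary. The bound (2.6) counts iterations, and each iteration still requires the conditional expectations (2.3).

## Appendix A. Background on the KL divergence

For $P,Q\in\mathcal M_G$, the chain rule reads

$$R(Q\|P)=\sum_i\mathbb E_Q[R_i]. \tag{A.1}$$

If $h$ has a finite moment generating function near the origin, then for every $\eta\ge0$,

$$\sup_{R(Q\|P)\le\eta}\mathbb E_Q[h]=\inf_{c>0}\frac{\log\mathbb E_P[e^{ch}]+\eta}c; \tag{A.2}$$

see [6, 10]. No restriction on $\eta$ is needed for the equality of values. Indeed, the left side $\Psi(\eta)$ is finite, concave and nondecreasing. The Gibbs variational principle gives $\sup_t\{c\Psi(t)-t\}=\log\mathbb E_P[e^{ch}]$, and (A.2) is the inverse Legendre transform.

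With $\psi(t)=t\log t-t+1$, we have for $t\ge0$

$$\frac{(t-1)^2}{2\max(1,t)}\le\psi(t)\le(t-1)^2,\qquad t\log^2t\le(t-1)^2. \tag{A.3}$$

Let $L=dQ/dP$ and $R=R(Q\|P)=\mathbb E_P[\psi(L)]$. Pinsker's inequality is $\mathbb E_P|L-1|\le\sqrt{2R}$, and the Hellinger bound is $\mathbb E_P[(\sqrt L-1)^2]\le R$.

If $|h|\le1$ and $\mathbb E_P[h]=0$, Bernstein's bound is $\log\mathbb E_P[e^{ch}]\le c^2\mathbb E_P[h^2]/(2-2|c|/3)$ for $|c|<3$. Together with (A.2) it gives

$$|\mathbb E_Q[h]|\le\sqrt{2R\,\mathbb E_P[h^2]}+R/3. \tag{A.4}$$

Finally, the weighted Pinsker inequality of Bolley and Villani [4] states that, for measurable $h\ge0$,

$$\mathbb E_P[h\,|L-1|]\le\sqrt{2\big(1+\log\mathbb E_P[e^{h^2}]\big)R}. \tag{A.5}$$

## Appendix B. Proofs of Lemmas 2.4 and 2.5

### B.1. Proof of Lemma 2.4

**Step 1: The estimates (2.8).** Put $\chi=\sum_j\|\chi_j\|_\infty$.

In Case I, $\chi\le4nc^2=4b\delta$. Also $1-2\delta\le L\le e^{2\delta}\le1+3\delta$, which bounds $w_i$.

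In Case II, $\chi\le\|r-1\|^2/\alpha\le4\delta^2=4b\delta$. Write

$$L-1=\sum_j(r_j-1)+\sum_j(L_{j-1}-1)(r_j-1).$$

Both sums consist of martingale differences under $P$. The first has $L^2(P)$ norm $\|r-1\|$. The second has squared norm $\sum_j\mathbb E_P[(L_{j-1}-1)^2\chi_j]\le\chi\|L-1\|_2^2$. Hence $\|L-1\|_2\le2|c|/(1-2\delta)\le3|c|$, and $|w_i-1|\le\alpha^{-1/2}\|L-1\|_2\le3\delta$.

In both cases, (A.1) and (A.3) give

$$R(Q\|P)=\sum_i\mathbb E_P[w_i\psi(r_i)]\ge\frac{1-3\delta}{2(1+2\delta)}\|r-1\|^2\ge0.45\|r-1\|^2. \tag{B.1}$$

This calculation uses only $w_i\ge1-3\delta$ and $r_i\le1+2\delta$.

**Step 2: Derivatives.** Let $v\in\mathcal H$ be bounded, and put

$$s_i=v_i/r_i,\qquad S_j=\sum_{i\le j}s_i,\qquad S=S_n,\qquad M=S^2-\sum_is_i^2=2\sum_jS_{j-1}s_j.$$

The $s_i$ are martingale differences under $Q$. Therefore

$$D:=\mathbb E_Q[S^2]=\sum_i\mathbb E_Q[s_i^2]=\sum_i\mathbb E_P[w_iv_i^2/r_i].$$

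The network $r+tv$ has density $L\prod_i(1+ts_i)$, which for small $t$ is bounded above and away from zero. Differentiating at $t=0$ gives

$$J_c'=\mathbb E_Q[(c\bar f-\log L)S],\qquad J_c''=\mathbb E_Q[(c\bar f-\log L)M]-D. \tag{B.2}$$

Consider the term of $J_c'$ that contains $s_i$. The summands $\log r_j$ with $j<i$ contribute zero. Those with $j>i$ may be replaced by $\mathbb E_Q[\log r_j\mid\mathcal F_{j-1}]=R_j$. The term therefore equals $\mathbb E_P[w_i(u_i-\log r_i)v_i]$, which proves (2.9).

**Step 3: The second derivative.** Decompose

$$c\bar f-\log L=F-\sum_j\ell_j,\qquad F=c\bar f-\sum_jR_j,\qquad \ell_j=\log r_j-R_j.$$

The function $F$ takes values in an interval of length $|c|+\chi$. The variable $M$ is a difference of two nonnegative variables, each of mean $D$. Hence

$$|\mathbb E_Q[FM]|\le(|c|+\chi)D.$$

The $\ell_j$ are martingale differences under $Q$. Put $\gamma_j=\mathbb E_Q[s_j\ell_j\mid\mathcal F_{j-1}]$. Orthogonality of martingale differences gives

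$$\mathbb E_Q\Big[M\sum_j\ell_j\Big]=2\sum_j\mathbb E_Q[S_{j-1}\gamma_j]=2\,\mathbb E_Q\Big[S\sum_j\gamma_j\Big].$$

By (A.3), $\mathbb E_Q[\ell_j^2\mid\mathcal F_{j-1}]\le\chi_j$. Thus $\gamma_j^2\le\chi_j\mathbb E_Q[s_j^2\mid\mathcal F_{j-1}]$, and Cauchy–Schwarz in $j$ gives $\mathbb E_Q[(\sum_j\gamma_j)^2]\le\chi D$. The last display is therefore at most $2\sqrt\chi\,D$ in absolute value. Since $\chi\le4\delta^2$,

$$|J_c''+D|\le(|c|+\chi+2\sqrt\chi)D\le5.08\,\delta D.$$

Moreover $|w_i/r_i-1|\le5\delta/(1-2\delta)\le5.21\delta$. So $|D-\|v\|^2|\le5.21\delta\|v\|^2$ and $D\le1.11\|v\|^2$. Combining these bounds,

$$\big|J_c''+\|v\|^2\big|\le11\delta\|v\|^2.$$

By polarization, $|J_c''(v,v')+\langle v,v'\rangle|\le\theta\|v\|\|v'\|$ for bounded $v,v'\in\mathcal H$, at every point of $K_c$. Integrate along the segment from $r'$ to $r$ with $v=r-r'$. Since bounded $v'$ are dense in $\mathcal H$, this proves (2.10). ∎

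### B.2. Proof of Lemma 2.5

(a) By (A.1),

$$J_c(Q)=-c\,\mathbb E_P[f]-\sum_{j<i}\mathbb E_Q[R_j]+\mathbb E_P[w_ir_i(u_i-\log r_i)].$$

The first two terms do not involve $r_i$, and $u_i-\log\tilde r_i$ is a bounded function of $X_{\pi_i}$. As a function of $r_i$, the functional is therefore a constant minus $\mathbb E_P[w_ir_i\log(r_i/\tilde r_i)]$. This last quantity is $R(Q\|\tilde Q)$, and it vanishes at $r_i=\tilde r_i$.

(b) For fixed parent values, $u_i$ lies in an interval of length $|c|+4b\delta\le1.08b$. Hence $|\log\tilde r_i|\le1.08b$. Since $b\le1/50$, this gives $|\tilde r_i-1|\le2b$.

(c) If $J_c(Q)\ge0$, Pinsker's inequality gives $R(Q\|P)\le|c|\sqrt{R(Q\|P)/2}$, that is,

$$R(Q\|P)\le c^2/2. \tag{B.3}$$

We show by induction that the hypothesis of (b) holds at each update. Part (a) then keeps $J_c$ nonnegative, so (B.3) holds throughout.

In Case I, the vertices $j>i$ have already been updated. By (b), they satisfy $R_j\le\chi_j\le4c^2$. Their sum is at most $4nc^2=4b\delta$.

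In Case II, Jensen's inequality and (B.3) give $\alpha\psi(w_j)\le c^2/2$ for the current network. By (A.3), $w_j\ge1-\delta$. The chain rule then gives

$$\sum_j\|R_j\|_\infty\le\frac{c^2}{2\alpha(1-\delta)}\le4b\delta.$$

The final network therefore satisfies $|r_i-1|\le2b$ for all $i$. It also satisfies $w_i\ge1-2\delta$: in Case I because $L\ge(1-2|c|)^n$, and in Case II by the argument just given. So (B.1) applies, and together with (B.3) it gives $\|r-1\|\le2|c|$. ∎

## Appendix C. Proof of Corollary 3.3

Assume $s=1$ and put $\tau=\log(1/\eta)\ge1$. Write $\bar f=f_0+h$, where $f_0$ is $\bar f$ truncated to $[-\tau,\tau]$. Then $\mathbb E_P[e^{|h|}-1]\le2e^{-\tau}=2\eta$. Hence $\mathbb E_P|h|\le2\eta$ and $\mathbb E_P[h^2]\le4\eta$. By (A.2) with $c=1$, also $\mathbb E_Q|h|\le3\eta$ for $Q\in\mathcal D^\eta$.

Replacing $f$ by $f_0$ therefore changes the indices over $\mathcal D_G^\eta$ and $\mathcal S$ by at most $5\eta$. As a function of the QoI, $\sigma_G$ is a seminorm dominated by the $L^2(P)$ norm. So $\sigma_G\sqrt{2\eta}$ changes by at most $3\eta$. Applying (2.7) to $f_0$ with $B=2\tau$ proves the first claim.

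For the second, let $h_i$ be the functions (2.2) associated with $h$. The linear map $h\mapsto(h_i)$ has norm at most $1$ from $L^2$ to $\ell^2(L^2)$, and at most $2$ from $L^\infty$ to $\ell^\infty(L^\infty)$. By Riesz–Thorin interpolation, $\sum_i\mathbb E_P|h_i/2|^k\le\mathbb E_P|h|^k$ for $k\ge2$.

Apply Young's inequality $(t-1)y\le\psi(t)+e^y-1-y$ with $t=r_i$ and $y=\pm h_i/2$. For every $Q\in\mathcal S$ it gives

$$\sum_i\big|\mathbb E_P[(r_i-1)h]\big|\le2\eta+2\sum_{k\ge2}\frac{\mathbb E_P|h|^k}{k!}\le6\eta.$$

Thus truncation changes $\sum_iI_i^\pm$ by at most $6\eta$. Applying (3.2) to $f_0$ gives a total error of at most $8\tau\eta+11\eta\le19\tau\eta$. ∎

## References

[1] N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, *SIAM J. Comput.* 35 (2006).

[2] A. Bhattacharya, D. Pati and Y. Yang, On the convergence of coordinate ascent variational inference, arXiv:2306.01122.

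[3] P. Birmpa, J. Feng, M. A. Katsoulakis and L. Rey-Bellet, Model uncertainty and correctability for directed graphical models, arXiv:2107.08179.

[4] F. Bolley and C. Villani, Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities, *Ann. Fac. Sci. Toulouse Math.* 14 (2005), 331–352.

[5] Y. Cheng, I. Diakonikolas, D. Kane and A. Stewart, Robust learning of fixed-structure Bayesian networks, *NeurIPS* (2018).

[6] K. Chowdhary and P. Dupuis, Distinguishing and integrating aleatoric and epistemic variation in uncertainty quantification, *ESAIM Math. Model. Numer. Anal.* 47 (2013).

[7] C. P. de Campos and F. G. Cozman, The inferential complexity of Bayesian and credal networks, *IJCAI* (2005).

[8] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*, Benjamin, 1973.

[9] S. Ghosh and H. Lam, Robust analysis in stochastic simulation: computation and performance guarantees, *Oper. Res.* 67 (2019).

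[10] K. Gourgoulias, M. A. Katsoulakis, L. Rey-Bellet and J. Wang, How biased is your model? Concentration inequalities, information and model bias, *IEEE Trans. Inform. Theory* 66 (2020).

[11] J. Håstad, Some optimal inapproximability results, *J. ACM* 48 (2001).

[12] H. Lam, Robust sensitivity analysis for stochastic systems, *Math. Oper. Res.* 41 (2016); arXiv:1303.0326.

[13] S. L. Lauritzen and D. Nilsson, Representing and solving decision problems with limited information, *Management Sci.* 47 (2001).

[14] A. Rotnitzky and E. Smucler, Efficient adjustment sets for population average causal treatment effect estimation in graphical models, *J. Mach. Learn. Res.* 21 (2020).

[15] S. Sheng, B. Wu, B. Zhu, S. Chewi and A.-A. Pooladian, Theory and computation for structured variational inference, arXiv:2511.09897.

[16] N. Thams, M. Oberst and D. Sontag, Evaluating robustness to dataset shift via parametric robustness sets, *NeurIPS* (2022); arXiv:2205.15947.

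[17] W. Wiegerinck, Variational approximations between mean field theory and the junction tree algorithm, *UAI* (2000).
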